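# How Far Can Column Norms Improve Single Pass PCA of Matrix Products?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much a single-pass algorithm for $A^TB$ can gain from exact column norms. Wu, Bhojanapalli, Sanghavi and Dimakis proposed rescaling a Gaussian sketch by these norms, and observed large gains when the columns lie in a narrow cone. Let $\tau$ and $\Delta$ be the weighted mean and root mean square of $\sin^2\theta$, where $\theta$ is the angle between a column of $A$ and a column of $B$. We prove that on every input, rescaling multiplies the spectral error by $\Theta(\Delta)$. Approximate cones are therefore the only inputs on which it gains more than a constant. We then prove lower bounds that hold near every input. No method that summarizes the columns separately can beat the factor $\Delta$. When the column norms are comparable, no one-pass algorithm can beat $\tau$, and none that tolerates additive updates can beat $\sqrt\tau$. A new estimator attains the factor $\tau$ with logarithmic overhead in memory. It can use $O(n\log n)$ numbers where the rescaled sketch needs $\Omega(n^2)$.

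## 1 Introduction

The entries of two matrices $A,B\in\mathbb R^{d\times n}$ arrive once, in arbitrary order, and we want a low rank approximation of $M=A^TB$. PCA is the case $A=B$. Co-occurrence counts, cosine similarities and cross-covariances give products with $A\ne B$.

The standard approach [2, 3] stores $\widetilde A=\Pi A$ and $\widetilde B=\Pi B$, where $\Pi\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1/k)$ entries. Extending [4], Chen and Sanz-Alonso [5, 6] showed that on every input the spectral error of $\widetilde A^T\widetilde B$ has order
$$\Phi_k=\frac{\|A\|_F\|B\|+\|A\|\|B\|_F}{\sqrt k}+\frac{\|A\|_F\|B\|_F}{k}.\tag{1}$$
The SMP-PCA algorithm of Wu et al. [1] also records the norms of the columns $A_i,B_j$. It is built on the *rescaled Johnson–Lindenstrauss (JL)* estimator
$$\widetilde M_{ij}=\|A_i\|\|B_j\|\frac{\langle\widetilde A_i,\widetilde B_j\rangle}{\|\widetilde A_i\|\|\widetilde B_j\|}.\tag{2}$$
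In their simulations, the advantage of $\widetilde M$ grows without bound as the columns are drawn from narrower cones. Their analysis does not capture this advantage: their bound for $\widetilde M$ is the bound for the plain sketch, with an extra $\log n$ [1, Lemma B.7].

The lower bounds we know of do not say when rescaling helps, or whether the norms could be used better. They concern worst-case matrices [7] or a single correlation [8]; Appendix D discusses them further. We answer both questions in terms of two parameters. Let $\theta_{ij}$ be the angle between $A_i$ and $B_j$, let $p_i=\|A_i\|^2/\|A\|_F^2$ and $q_j=\|B_j\|^2/\|B\|_F^2$, and define
$$\tau=\sum_{i,j}p_iq_j\sin^2\theta_{ij},\qquad \Delta=\Big(\sum_{i,j}p_iq_j\sin^4\theta_{ij}\Big)^{1/2}.\tag{3}$$
Note that $\tau\le\Delta\le\sqrt\tau\le1$.

**Contributions:**

- We show that rescaled JL has error $\Theta(\Delta\Phi_k)$ on **every** input (Theorem 3.1). A special case gives the operator norm error of every Gaussian sample correlation matrix, up to absolute constants.
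- We prove memory lower bounds in three models (Theorem 3.2). They hold in a small neighborhood of any given input, even if the algorithm is designed for that neighborhood.
- We introduce *pooled JL*, which shares memory between columns. For comparable column norms it improves $\Delta$ to $\tau$, which is optimal (Theorem 3.3).
- For a class of rank-$r$ products, we deduce nearly matching bounds on the memory needed for the PCA guarantee of [1] (Corollary 3.4).

The table summarizes the results. "Best" is meant locally, for $k$ at least the stable rank, and up to the word length and one factor $\log n$ in memory.

| Method, with memory about $nk$ | Error | Inputs |
|---|---|---|
| Plain sketch [5, 6] | $\Phi_k$ | all |
| Best algorithm under additive updates | $\sqrt\tau\,\Phi_k$ | comparable norms, $\tau\ge1/n$ |
| Rescaled JL, and best columnwise method | $\Delta\,\Phi_k$ | all |
| Pooled JL, and best one-pass algorithm | $\tau\,\Phi_k$ | comparable norms |

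## 2 Problem setting and algorithms

An algorithm outputs a matrix $\widehat M$, possibly in implicit form. By Weyl's inequality, its rank-$r$ truncation satisfies $\|M-\widehat M_r\|\le\sigma_{r+1}+2\|\widehat M-M\|$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $M$. We therefore study $\|\widehat M-M\|$, in three models.

- A **one-pass** algorithm receives each entry at most once, in adversarial order.
- A **turnstile** algorithm is a one-pass algorithm that must also accept entries split into additive updates. Linear sketches can do this.
- A **columnwise** method encodes each column separately, with the same budget for each, and decodes all $2n$ summaries jointly. The encoders are arbitrary. SMP-PCA has this form.

Shared random bits are free, and memory means what is kept between stream items. Our lower bounds count bits and allow unlimited computation. As in [1], our upper bounds count real numbers, and we do not analyze rounding.

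**Notations.** We assume that $n\ge2$ and that no column is zero. Write $a_i,b_j$ for the normalized columns and $\|\cdot\|$ for the Euclidean or spectral norm. The stable ranks are $r_A=\|A\|_F^2/\|A\|^2$ and $r_B$, and $\tilde r=\max\{r_A,r_B\}$. Let $\beta$ be the ratio of the largest to the smallest of the $2n$ column norms. The constants $c,C>0$ are absolute and $c_\beta,C_\beta>0$ depend only on $\beta$; all may change from line to line. We write $\asymp$ for equality up to absolute constants, and $\mathbb E_q\xi=(\mathbb E|\xi|^q)^{1/q}$.

For unit vectors, $\sin(x,y)=\|xx^T-yy^T\|_F/\sqrt2$, so the sine satisfies the triangle inequality. For every unit vector $y$,
$$\sum_ip_i\sin^2(a_i,y)=1-\frac{\|A^Ty\|^2}{\|A\|_F^2}\ge1-\frac1{r_A},\tag{4}$$
and likewise for $B$. Hence $\tau\ge1-1/\tilde r$. We also use
$$\Phi_k\asymp\frac{\|A\|_F\|B\|_F}{\sqrt k}\ \text{ if }\tilde r\le2,\qquad \Phi_k\asymp\sqrt{\frac{\tilde r}k}\,\|A\|\|B\|\ \text{ if }k\ge\tilde r.\tag{5}$$

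A *Gaussian sketch* with $m$ rows has independent $\mathcal N(0,1/m)$ entries. A *CountSketch* [11] has, independently in each column, one random sign in a uniformly random row.

### 2.1 Pooled JL

Columns far from the axis of a cone need more memory than columns near it. During the pass we know neither the axis nor which columns are far from it. Pooled JL hashes all columns into shared tables and subtracts the axis afterwards. Each column then contributes noise only in proportion to its distance from the axis.

Let $Y=[A\ \ B]$, with normalized columns $y_1,\dots,y_{2n}$.

> **Algorithm 1: Pooled JL**
>
> 1. Draw a uniform pivot $J\in[2n]$ and Gaussian sketches $\Pi,\Pi_0$ with $k$ and $\lceil C\log n\rceil$ rows. For each $L\in\{1,2,4,\dots\}$ with $L\le32n$, draw CountSketches $T_L,S_L,S_L'$ with $kL$, $nk$ and $nk$ rows. All draws are independent.
> 2. In one pass, compute the column norms, $\Pi Y$, $\Pi_0Y$, and for each $L$ the vectors $T_LY_J$, $S_L\mathrm{vec}(T_LY)$ and $S'_L\mathrm{vec}(T_LY)$.
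> 3. Let $\hat\tau=\sum_{i,j}p_iq_j\min_\pm\|\Pi_0(a_i\pm b_j)\|^2$. If $\hat\tau>1/4$, output $\widetilde M$.
> 4. Otherwise, output the matrix $\widehat M$ defined by Steps 1–3 below.

**Step 1: Subtract the pivot.** Choose $\varepsilon_i\in\{\pm1\}$ to minimize $\|\Pi_0(\varepsilon_iy_i-y_J)\|$, and put $h_i=\varepsilon_iy_i-y_J$. Let $R$ have columns
$$R_i=Y_i-\varepsilon_i\|Y_i\|y_J=\varepsilon_i\|Y_i\|h_i.$$
By linearity, the stored data determine $S_L\mathrm{vec}(T_LR)$ and $S'_L\mathrm{vec}(T_LR)$.

**Step 2: Choose a resolution for each pair.** Put $D_{ij}=\|h_i-h_j\|^2$ and $\lambda=\frac1{2n}\sum_i\|h_i\|^2$. Then $\langle y_i,y_j\rangle=\varepsilon_i\varepsilon_j(1-D_{ij}/2)$. Define $\hat D_{ij}$ and $\hat\lambda$ in the same way from the vectors $\Pi_0h_i$. For a pair $i\le n<j$, let $L$ be the least power of two that is at least $\max\{1,\hat D_{ij}/\hat\lambda\}$, with $0/0=0$.

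**Step 3: Estimate the distance.** Let $V=S_L^TS_L\mathrm{vec}(T_LR)$, viewed as a $kL\times2n$ matrix, and define $V'$ from $S'_L$. Only two columns of each are needed. With $P(V)=\varepsilon_iV_i/\|Y_i\|-\varepsilon_jV_j/\|Y_j\|$, set
$$\widetilde D_{ij}=\langle P(V),P(V')\rangle,\qquad \widehat M_{i,j-n}=\|Y_i\|\|Y_j\|\,\varepsilon_i\varepsilon_j\,(1-\widetilde D_{ij}/2).\tag{6}$$

## 3 Analysis

We begin with the error of rescaled JL. All proofs are in Appendix C.

**Theorem 3.1.** *For all $A,B$ and all $k\ge5$,*
$$c\,\Delta\,\Phi_k\ \le\ \mathbb E_2\|\widetilde M-A^TB\|\ \le\ C\,\Delta\,\Phi_k.$$

A lower bound for all algorithms cannot hold at a single input, since the answer could be built in. We therefore let each column move by a small fraction of its own angular scale. Put
$$s_i^2=\max\Big\{\tau,\sum_jq_j\sin^2\theta_{ij}\Big\},\qquad t_j^2=\max\Big\{\tau,\sum_ip_i\sin^2\theta_{ij}\Big\}.$$
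For $0<\gamma\le1/10$, the neighborhood $\mathcal N_\gamma(A,B)$ consists of the pairs $A',B'\in\mathbb R^{d'\times n}$ for which some linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$ satisfies, for all $i,j$,
$$\begin{aligned}\|A_i'-UA_i\|&\le\gamma s_i\|A_i\|,&\qquad\|A'-UA\|&\le\gamma\|A\|,\\ \|B_j'-UB_j\|&\le\gamma t_j\|B_j\|,&\|B'-UB\|&\le\gamma\|B\|.\end{aligned}$$
On this set, $\tau,\Delta,\Phi_k,\tilde r$ and $\beta$ vary by a factor $1+O(\gamma)$ (Lemma B.4).

**Theorem 3.2.** *Fix $A,B$ with $\tau>0$, a radius $0<\gamma\le1/10$ and an integer $k\ge\tilde r$. For every algorithm of one of the following kinds, there is a pair $(A',B')\in\mathcal N_\gamma(A,B)$, and a stream presenting it, on which the error $\|\widehat M-A'^TB'\|$ is, with probability greater than $1/3$, at least*

- *(a) $c\gamma^2\,\Delta\,\Phi_k$, for a columnwise method with $k$ bits per column;*
- *(b) $c\gamma^2\beta^{-1}\,\tau\,\Phi_k$, for a one-pass algorithm with $nk$ bits;*
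- *(c) $c\gamma\beta^{-1}\sqrt\tau\,\Phi_k$, for a turnstile algorithm with $nk$ bits.*

*The algorithm may depend on $A$ and $B$. The hard pairs have $d+O(k\log(2/\tau))$ rows. In (a) and (b) they have exactly the column norms of $A$ and $B$.*

Theorem 3.1 matches (a). The next theorem matches (b), and matches (c) when $\tau\ge1/n$.

**Theorem 3.3.** *Let $k\ge5$. On every input, each of the following holds with probability at least $0.9$.*

- *(a) Pooled JL stores $O(nk\log n)$ numbers and has $\|\widehat M-M\|\le C_\beta\,\tau\,\Phi_k$.*
- *(b) The linear sketch of Appendix A stores $O(nk)$ numbers and has $\|\widehat M-M\|\le C_\beta\sqrt{\tau+1/n}\;\Phi_k$.*

When $M$ has rank $r$, the guarantee of [1, Theorem 3.1] is a rank-$r$ matrix within $\eta\sigma_r$ of $M$, up to an arbitrarily small iteration error.

**Corollary 3.4.** *Suppose that $B$ and $M$ have rank $r$ and that $r_A\ge r_B$. Put*
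$$k^*=\frac{\tau^2\,\tilde r\,\|A\|^2\|B\|^2}{\eta^2\sigma_r^2},$$
*and assume $\eta\le c_\beta$ and $k^*\ge C_\beta\tilde r$. Consider the pairs in $\mathcal N_{1/10}(A,B)$ whose product has all singular values within a factor two of those of $M$. To meet the guarantee on these pairs in one pass with probability $2/3$, $O_\beta(nk^*\log n)$ numbers suffice and $\Omega_\beta(nk^*)$ bits are necessary.*

**Remark 1.** Cones are the only source of a large gain. For a unit vector $y$, let
$$F(y)=\sum_ip_i\sin^4(a_i,y)+\sum_jq_j\sin^4(b_j,y).$$
The triangle inequality gives $F(y)\ge\Delta^2/8$ for all $y$, and $\sum_jq_jF(b_j)\le17\Delta^2$. Thus $\Delta^2\asymp\min_yF(y)$. By (4), rescaling changes the error by only a constant factor as soon as either matrix has stable rank at least $2$.

**Remark 2.** Let $\Sigma$ be an $n\times n$ correlation matrix and take $A=B=\Sigma^{1/2}$. Then $\widetilde M$ is the uncentered sample correlation matrix $\widehat\Sigma$ of $k$ draws from $\mathcal N(0,\Sigma)$. For all $k\ge5$, Theorem 3.1 gives
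$$\mathbb E_2\|\widehat\Sigma-\Sigma\|\asymp\Big(\frac1{n^2}\sum_{i,j}(1-\Sigma_{ij}^2)^2\Big)^{1/2}\Big(\sqrt{\frac{n\|\Sigma\|}k}+\frac nk\Big).$$
This is the counterpart for correlations of the Koltchinskii–Lounici theorem [4].

**Remark 3.** The sketch size required in [1, Theorem 3.1] has order
$$\frac{r^3\sigma_1^2\|A\|^2\|B\|^2(\tilde r+\log n)}{\eta^2\sigma_r^2\|M\|_F^2}.$$
For rank-$r$ products, $\|M\|_F^2\le r\sigma_1^2$, so this exceeds $k^*$ by a factor of at least $r^2/\tau^2$. Corollary 3.4 shows that, up to logarithms, this excess can be removed from the memory and nothing further can.

**Computation Complexity.** Pooled JL uses $O(k+\log n)$ operations per stream entry. Subtracting the pivot takes $O(n^2k)$ operations. An entry of $\widehat M$ then costs $O(kL+\log n)$, and the average of $L$ over all entries is $O(1)$.

## 4 Examples

Let $e_0,e_1,\dots$ be orthonormal vectors.

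**A uniform cone.** Take $A_i=\cos\theta\,e_0+\sin\theta\,e_i$ and $B_j=\cos\theta\,e_0+\sin\theta\,e_{n+j}$, with $0<\theta\le\pi/2$. This idealizes the experiment in [1]. Here $\tau=\Delta=1-\cos^4\theta\asymp\theta^2$. The error ratio of plain to rescaled JL is $\Theta(\theta^{-2})$, and rescaled JL is locally optimal among all one-pass algorithms. A turnstile algorithm can gain only a factor of order $\theta^{-1}$.

**A cone with an outlier.** Let every column equal $e_0$, except that $A_1=e_1$. Then $\tau=1/n$, $\Delta=1/\sqrt n$ and $\Phi_k\asymp n/\sqrt k$. For spectral error $1$, the plain sketch needs $\Theta(n^3)$ numbers and rescaled JL needs $\Theta(n^2)$. Pooled JL needs $O(n\log n)$. These rates hold throughout $\mathcal N_{1/10}(A,B)$, where every columnwise method needs $\Omega(n^2)$ bits.

**Light outliers.** Take $B_j=e_0$, $A_1=e_0$, and $A_i=\sqrt{\mu/(n-1)}\,e_i$ for $i\ge2$, where $0<\mu\le1$. Then $\tau=\mu/(1+\mu)$, $\Delta=\sqrt\tau$, and $s_i=1$ for $i\ge2$. Apply (12) below with $I=\{2,\dots,n\}$ and $k\ge2$. Every one-pass algorithm with $(n-1)k$ bits has local error at least $c\gamma^2\sqrt{\mu n/k}\asymp\gamma^2\Delta\Phi_k$. So the dependence on $\beta$ in Theorem 3.3(a) cannot be dropped.

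## 5 Conclusion

Rescaled JL gains exactly a factor of order $1/\Delta$, and no separate summary of the columns gains more. For comparable column norms, sharing memory raises the gain to $1/\tau$, which is the limit for one pass. We have not determined the local one-pass complexity for every profile of unequal norms. It also remains open whether the factor $\log n$ in pooled JL is needed.

## Appendix A. Rescaling by a single column

Under additive updates, exact column norms are no longer available. We estimate one norm accurately and use it to rescale the whole product. Draw a uniform $J\in[2n]$ and independent Gaussian sketches $\Pi,\Pi'$ with $k$ and $nk$ rows. Store $\Pi Y$ and $\Pi'Y_J$, and output
$$\widehat M=\frac{\|\Pi'Y_J\|^2}{\|\Pi Y_J\|^2}\,\widetilde A^T\widetilde B.$$

## Appendix B. Technical Lemmas

We first list the known facts that we use.

**Lemma B.1.**

1. *$\mathbb E_2\|\widetilde A^T\widetilde B-M\|\le C\Phi_k$.*
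2. *If $G$ has $m$ rows of independent standard Gaussians, or of independent signs, then $\mathbb E_4\|GQ\|\le C(\sqrt m\|Q\|+\|Q\|_F)$ for every fixed matrix $Q$.*
3. *If $S$ is a Gaussian sketch or a CountSketch with $m$ rows, then $\langle Sx,Sy\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/m$. Consequently $\mathbb E_2(\|SQ\|_F^2)\le\sqrt3\|Q\|_F^2$.*

Part 1 is [5, Theorem 2.1 and Remark 2.1]. Part 2 is Chevet's inequality with Gaussian concentration [20]; the case of signs follows by Jensen's inequality. Part 3 is the usual variance calculation, followed by Minkowski's inequality over the columns of $Q$.

The next lemma describes one entry of $\widetilde M$.

**Lemma B.2.** *Let $a,b$ be unit vectors, let $k\ge5$, and put $f=\langle\Pi a,\Pi b\rangle/(\|\Pi a\|\|\Pi b\|)$.*

1. *$\mathbb E_2(f-\langle a,b\rangle)\le C\sin^2(a,b)/\sqrt k$.*
2. *There is a number $H\ge\frac35\sin^2(a,b)$ such that $\mathrm{Cov}(f,\langle\Pi a,\Pi z\rangle)=H\langle b,z\rangle/k$ for all $z$.*

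*Proof.* If $b=\pm a$, then $f=\langle a,b\rangle$ and we take $H=0$. Otherwise put $\varrho=\langle a,b\rangle$, $X=\Pi a$ and $W=\Pi b$.

For part 1 we may assume $\varrho\ge0$. Write $X-W=\sqrt{2(1-\varrho)}\,V$, where $V\sim\mathcal N(0,I/k)$ is independent of $X+W$. Then
$$\big|\|X\|-\|W\|\big|=\frac{|\langle X-W,X+W\rangle|}{\|X\|+\|W\|}\le\sqrt{2(1-\varrho)}\,|g|,$$
where $g=\langle V,X+W\rangle/\|X+W\|\sim\mathcal N(0,1/k)$. The identity $\|X-W\|^2=(\|X\|-\|W\|)^2+2\|X\|\|W\|(1-f)$ now gives
$$|f-\varrho|=(1-\varrho)\frac{\big|\|V\|^2-\xi-\|X\|\|W\|\big|}{\|X\|\|W\|}\qquad\text{for some }0\le\xi\le g^2.$$
The numerator is at most $|\|V\|^2-1|+g^2+|\|X\|^2-1|+|\|W\|^2-1|$, whose $L^{18}$ norm is at most $C/\sqrt k$. The reciprocal of the denominator is at most $(\|X\|^{-2}+\|W\|^{-2})/2$. This has bounded $L^{9/4}$ norm, because for $k\ge5$,
$$\mathbb E\|X\|^{-9/2}=(k/2)^{9/4}\,\Gamma(k/2-9/4)/\Gamma(k/2)\le C.$$
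Hölder's inequality and $1-\varrho\le\sin^2(a,b)$ prove part 1.

For part 2, put $Z=\Pi z$. Apply Gaussian integration by parts to $\mathbb E[Z_t\cdot X_tf]$ and sum over the coordinates $t$:
$$\mathbb E[f\langle X,Z\rangle]=\frac{\langle a,z\rangle}k\,\mathbb E\big[kf+\langle X,\nabla_Xf\rangle\big]+\frac{\langle b,z\rangle}k\,\mathbb E\langle X,\nabla_Wf\rangle.$$
This is valid because $X_tf$ is smooth outside two subspaces of codimension $k$ and has an integrable gradient. By homogeneity, $\langle X,\nabla_Xf\rangle=0$. Also $\langle X,\nabla_Wf\rangle=(1-f^2)\|X\|/\|W\|$. The covariance formula follows, and since $X$ and $W$ are exchangeable,
$$H=\mathbb E\Big[(1-f^2)\cdot\frac12\Big(\frac{\|X\|}{\|W\|}+\frac{\|W\|}{\|X\|}\Big)\Big]\ge\mathbb E(1-f^2).$$
Write $W=\varrho X+\sin(a,b)G$, with $G\sim\mathcal N(0,I/k)$ independent of $X$. Let $G^\perp$ be the part of $G$ orthogonal to $X$. Then $1-f^2=\sin^2(a,b)\|G^\perp\|^2/\|W\|^2$. By Cauchy–Schwarz,
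$$\mathbb E\frac{\|G^\perp\|^2}{\|W\|^2}\ge\frac{(\mathbb E\|G^\perp\|)^2}{\mathbb E\|W\|^2}\ge\frac{k-2}k\ge\frac35,$$
where we used that a $\chi_{k-1}$ variable has variance at most $1$. ∎

The following two lemmas concern the angles.

**Lemma B.3.** *Let $p',q'$ be probability vectors with $p'_i\le r_Ap_i$ for all $i$. Put $\phi_i=\sum_jq'_j\sin^2\theta_{ij}$ and $\psi_j=\sum_ip'_i\sin^2\theta_{ij}$. Then*
$$\max\Big\{r_A\sum_ip_i\phi_i^2,\ r_B\sum_jq_j\psi_j^2\Big\}\ge\frac{\tilde r\Delta^2}{288}.$$

*Proof.* If $\tilde r=r_A\ge2$, then (4) gives $\sum_ip_i\phi_i\ge1/2$, so the first term is at least $\tilde r/4$. The case $\tilde r=r_B\ge2$ is the same.

Now let $\tilde r<2$. Square the inequality $\sin\theta_{ij}\le\sin\theta_{ij'}+\sin\theta_{i'j'}+\sin\theta_{i'j}$, and average over $i'\sim p'$ and $j'\sim q'$. Since $p'\le2p$,
$$\sin^2\theta_{ij}\le3\Big(\phi_i+2\sum_{i'}p_{i'}\phi_{i'}+\psi_j\Big).$$
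Taking norms in $L^2(p\otimes q)$ gives $\Delta\le9(\sum_ip_i\phi_i^2)^{1/2}+3(\sum_jq_j\psi_j^2)^{1/2}$. One of the two sums is therefore at least $\Delta^2/144$. ∎

**Lemma B.4.** *For every pair in $\mathcal N_\gamma(A,B)$, the parameters $\tau,\Delta,\Phi_k,\tilde r,\beta$ are within a factor $1+O(\gamma)$ of their values at $(A,B)$.*

*Proof.* Column norms, Frobenius norms and spectral norms change by factors in $[1-\gamma,1+\gamma]$. This handles $\Phi_k$, $\tilde r$, $\beta$ and the weights $p_iq_j$. Next, $\sin(a_i',Ua_i)\le\gamma s_i$ and $\sin(b'_j,Ub_j)\le\gamma t_j$, so $|\sin\theta'_{ij}-\sin\theta_{ij}|\le\gamma(s_i+t_j)$. We have $\sum_ip_is_i^2\le2\tau$ and, by Jensen's inequality, $\sum_ip_is_i^4\le2\Delta^2$. The same bounds hold for $t$. Minkowski's inequality in $L^2(p\otimes q)$ and $L^4(p\otimes q)$ gives the claims for $\tau$ and $\Delta$. ∎

Finally, we need the standard information bound for the index problem.

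**Lemma B.5.** *Let $z$ be uniform on $\{\pm1\}^N$ and independent of $Q$. Let $W$ take at most $2^S$ values, where $N\ge200S$. If each $\hat z_u$ is a function of $(W,Q)$, then $\frac1N\sum_u\Pr[\hat z_u\ne z_u]\ge0.45$.*

*Proof.* Put $\pi_u=\Pr[\hat z_u\ne z_u]$. The inequalities of Fano and Pinsker, and independence of the coordinates, give
$$2\sum_u(\tfrac12-\pi_u)^2\le\sum_uI(z_u;W,Q)\le I(z;W\mid Q)\le S,$$
with information in nats. So the average of $\frac12-\pi_u$ is at most $\sqrt{S/(2N)}\le0.05$. ∎

## Appendix C. Proofs

### C.1 Proof overview

For Theorem 3.1, the difficulty is that the errors of different entries are dependent and might cancel. We correlate them with a statistic built from the top singular vector of $B$. Lemma B.2 then makes every term nonnegative.

For Theorem 3.2, we hide random signs in the columns of $A$ and tilt the top singular vector of $B$ so that the product reveals one sign per column. We tilt at all dyadic scales at once. Each column follows the tilts coarser than its own scale, which keeps the input in the neighborhood. It does not depend on the tilt at its own scale, so its encoder does not know which sign will be requested.

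For Theorem 3.3, the resolution $L$ balances the error of $T_L$ against the noise in the shared table. The variance is then linear in $D_{ij}$, whereas a fixed sketch size makes it quadratic.

### C.2 Proof of Theorem 3.1

Put $E=\widetilde M-M$ and $E_0=\widetilde A^T\widetilde B-M$.

**Upper bound.** If $\tilde r\le2$, then Lemma B.2(1) and (5) give
$$\mathbb E_2\|E\|\le\mathbb E_2\|E\|_F\le C\Delta\|A\|_F\|B\|_F/\sqrt k\le C\Delta\Phi_k.$$

If $\tilde r>2$, then $\Delta\ge\tau\ge1/2$, so it suffices to prove $\mathbb E_2\|E\|\le C\Phi_k$. Write $\widetilde M=(\widetilde A+F_A)^T(\widetilde B+F_B)$, where $F_A$ and $F_B$ correct the column lengths. Column $i$ of $F_A$ has norm $\|A_i\|\,|1-\|\Pi a_i\||$. Minkowski's inequality gives $\mathbb E_4\|F_A\|_F\le C\|A\|_F/\sqrt k$, and Lemma B.1(2) gives $\mathbb E_4\|\widetilde A\|\le C(\|A\|+\|A\|_F/\sqrt k)$. The same bounds hold for $B$. Now
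$$\|E\|\le\|E_0\|+\|F_A\|_F\|\widetilde B\|+\|\widetilde A\|\|F_B\|_F+\|F_A\|_F\|F_B\|_F.$$
By Lemma B.1(1) and Cauchy–Schwarz, each term has $L^2$ norm at most $C\Phi_k$.

**Lower bound.** Let $x,v$ be top left and right singular vectors of $B$, so that $\langle B_j,x\rangle=\|B\|v_j$. Let $H_{ij}$ be the number in Lemma B.2(2) for $(a_i,b_j)$. Put
$$\xi_i=\langle\Pi a_i,\Pi x\rangle-\langle a_i,x\rangle,\qquad\phi_i=\sum_jv_j^2\sin^2\theta_{ij}.$$
Then $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le2/k$, and
$$\mathbb E[(Ev)_i\,\xi_i]=\frac{\|A_i\|}k\sum_jv_jH_{ij}\langle B_j,x\rangle=\frac{\|A_i\|\|B\|}k\sum_jv_j^2H_{ij}\ge\frac{3\|A_i\|\|B\|\phi_i}{5k}.$$
Apply Cauchy–Schwarz and sum over $i$:
$$\mathbb E\|E\|^2\ge\mathbb E\|Ev\|^2\ge\frac9{50k}\|A\|^2\|B\|^2\,r_A\sum_ip_i\phi_i^2.$$
The symmetric bound holds with a top right singular vector $u$ of $A$. Since $u_i^2\le\|A_i\|^2/\|A\|^2=r_Ap_i$, Lemma B.3 applies with $p'_i=u_i^2$ and $q'_j=v_j^2$. It yields
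$$\mathbb E_2\|E\|\ge c\Delta\sqrt{\tilde r/k}\,\|A\|\|B\|.\tag{7}$$
If $k\ge\tilde r$, this finishes the proof by (5).

Otherwise $\tilde r>5$, so $\tau\ge1/2$. Lemma B.2(2) with $z=b_j$ gives
$$\mathbb E\langle E,E_0\rangle=\frac1k\sum_{i,j}\|A_i\|^2\|B_j\|^2H_{ij}\ge\frac3{10k}\|A\|_F^2\|B\|_F^2.$$
The nuclear norm of $E_0$ is at most $\|\widetilde A\|_F\|\widetilde B\|_F+\|A\|_F\|B\|_F$. By Lemma B.1(3), its $L^2$ norm is at most $3\|A\|_F\|B\|_F$. Trace duality and Cauchy–Schwarz give
$$\mathbb E_2\|E\|\ge\|A\|_F\|B\|_F/(10k).\tag{8}$$
Together, (7) and (8) cover both terms of (1). ∎

### C.3 Proof of Theorem 3.2

Let $x,v$ be top singular vectors of $B$, with $Bv=\|B\|x$. Put $K=200k$, and let $C_0\ge4$ be a large absolute constant.

**The hard distribution.** The construction depends on a number $\delta\le\gamma/C_0$, a set $I\subseteq[n]$, and levels $\ell(i)\in\{1,\dots,\Lambda\}$ for $i\in I$. With $\delta_\ell=2^{1-\ell}\delta$, we require
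$$\delta_{\ell(i)}\le\gamma s_i/C_0\qquad(i\in I).\tag{9}$$
Add new coordinates $e_{\ell,u}$ to $\mathbb R^d$, for $\ell\le\Lambda$ and $u\in[K]$. Draw independent uniform indices $\omega_\ell\in[K]$ and independent signs $z_{iu}$. For $0\le\ell\le\Lambda$, define
$$x_\ell=\Big(1-\sum_{m\le\ell}\delta_m^2\Big)^{1/2}x+\sum_{m\le\ell}\delta_me_{m,\omega_m},\qquad U_\ell y=y+\langle y,x\rangle(x_\ell-x).$$
Each $U_\ell$ is an isometry on $\mathbb R^d$: it sends $x$ to the unit vector $x_\ell$ and fixes the vectors orthogonal to $x$.

Put $B'=U_\Lambda B$, and $A_i'=U_\Lambda A_i$ for $i\notin I$. For $i\in I$ and $\ell=\ell(i)$, put
$$A_i'=\sqrt{1-\delta_\ell^2}\;U_{\ell-1}A_i+N_i,\qquad N_i=\frac{\delta_\ell\|A_i\|}{\sqrt K}\sum_uz_{iu}e_{\ell,u}.$$
The two summands are orthogonal, so $\|A_i'\|=\|A_i\|$. Note that $A_i'$ does not depend on $\omega_{\ell(i)}$.

**Membership in the neighborhood.** For $i\in I$ and $\ell=\ell(i)$,
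$$A_i'-U_\Lambda A_i=\Big(\sqrt{1-\delta_\ell^2}-1\Big)U_\Lambda A_i+\sqrt{1-\delta_\ell^2}\,\langle A_i,x\rangle(x_{\ell-1}-x_\Lambda)+N_i.\tag{10}$$
Since $\sum_{m\ge\ell}\delta_m^2\le\frac43\delta_\ell^2$, we have $\|x_{\ell-1}-x_\Lambda\|^2\le\frac43\delta_\ell^2+(\frac43\delta_\ell^2)^2\le4\delta_\ell^2$. So (10) has norm at most $4\delta_\ell\|A_i\|$, which is at most $\gamma s_i\|A_i\|$ by (9).

Now collect each of the three terms of (10) into a matrix. The first has spectral norm at most $\delta\|A\|$. The second has Frobenius norm at most $2\delta\|A^Tx\|\le2\delta\|A\|$. For the third, apply Lemma B.1(2) to each level and use $K\ge r_A$:
$$\mathbb E\|N\|\le C\sum_\ell\delta_\ell\Big(\max_i\|A_i\|+\frac{\|A\|_F}{\sqrt K}\Big)\le C\delta\|A\|.$$
For large $C_0$, Markov's inequality shows that $(A',B')\in\mathcal N_\gamma(A,B)$ with probability at least $0.95$.

**Decoding a sign.** Since $B'v=\|B\|x_\Lambda$, for $i\in I$ we have
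$$(A'^TB'v)_i=\mu_i+w_i\,z_{i,\omega_{\ell(i)}},\qquad w_i=\delta_{\ell(i)}^2\|A_i\|\|B\|/\sqrt K,$$
where $\mu_i$ depends on $\omega$ but not on $z$. Guess $z_{i,\omega_{\ell(i)}}$ by the sign of $(\widehat Mv)_i-\mu_i$. A wrong guess forces an error of at least $w_i$ in that coordinate, so
$$\|\widehat M-A'^TB'\|^2\ge\sum_{i\in I}w_i^2\,\mathbf 1[\text{guess }i\text{ is wrong}].\tag{11}$$

In each case below, a weighted fraction of wrong guesses has mean at least $0.45$. It is then at least $0.05$ with probability at least $0.4$. With probability at least $0.35$, this happens and the input also lies in the neighborhood. By averaging, some fixed input in the neighborhood has this wrong fraction with probability at least $0.35$ over the algorithm's coins.

**Part (a).** Apply Lemma B.3 with $p'=p$ and $q'=q$. After exchanging $A$ and $B$ if necessary, $r_A\sum_ip_is_i^4\ge c\tilde r\Delta^2$. Take $I=[n]$ and $\delta=\gamma/C_0$, and let $\ell(i)$ be the least $\ell\ge1$ with $2^{1-\ell}\le s_i$. Then $\delta s_i/2\le\delta_{\ell(i)}\le\delta s_i$, so (9) holds. Since $s_i\ge\sqrt\tau$, we may take $\Lambda=O(\log(2/\tau))$.

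Fix $i$ and put $\ell=\ell(i)$. Let $W$ be the summary of $A_i'$. Let $Q$ consist of the coins, the signs of all other columns, and all $\omega_m$ with $m\ne\ell$. Then $\omega_\ell$ is independent of $(z_i,W,Q)$. For each value $u$ of $\omega_\ell$, all other columns are determined by $Q$, so the guess for $z_{iu}$ is a function of $(W,Q)$. By Lemma B.5, guess $i$ is wrong with probability at least $0.45$.

Weight the guesses by $w_i^2$. By (11) and (5), the squared error is at least
$$0.05\sum_iw_i^2\ge\frac{c\gamma^4}k\|A\|^2\|B\|^2\,r_A\sum_ip_is_i^4\ge c\gamma^4\Delta^2\Phi_k^2.$$

**Part (b).** We prove a more general bound. Let $I$ be any nonempty set, put $s=\min_{i\in I}s_i$, and suppose the algorithm has $|I|k$ bits. Use one level, with $\delta=\gamma s/C_0$. Stream the columns $A_i'$ with $i\in I$ first. They do not depend on $\omega_1$, and the rest of the input does not depend on $z$.

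Apply Lemma B.5 to all $|I|K$ signs, with $W$ the memory after these columns and $Q$ the coins. The expected fraction of wrong guesses is at least $0.45$. By (11), on some input in the neighborhood and with probability at least $0.35$,
$$\|\widehat M-A'^TB'\|\ge c\gamma^2s^2\sqrt{|I|/k}\;\|B\|\min_{i\in I}\|A_i\|.\tag{12}$$
By symmetry assume $r_A\ge r_B$, and take $I=[n]$. Then $s^2\ge\tau$ and $\sqrt n\min_i\|A_i\|\ge\|A\|_F/\beta$. Part (b) follows from (5).

**Part (c).** Again assume $r_A\ge r_B$. Use $I=[n]$, one level, $\delta=\gamma\sqrt\tau/C_0$, and the matrix $N$ defined above. This time let $U$ send $x$ to $e_{1,\omega_1}$ and fix the vectors orthogonal to $x$. Put $A'=UA+N$ and $B'=UB$. The bounds on $N$ place this pair in the neighborhood with probability at least $0.95$.

Stream $N$ first, and then add $UA$ and $UB$. We have
$$(A'^TB'v)_i=\|B\|\langle A_i,x\rangle+\frac{\delta\|A_i\|\|B\|}{\sqrt K}\,z_{i,\omega_1}.$$
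Thus (11) holds with $\delta$ in place of $\delta^2$ in $w_i$. The argument of part (b) gives the bound $c\gamma\beta^{-1}\sqrt\tau\,\Phi_k$. ∎

### C.4 Proof of Theorem 3.3

Both estimators rely on a random pivot being close to a typical column. Since $p_i,q_j\ge1/(n\beta^2)$, the unweighted mean of $\sin^2\theta_{ij}$ is at most $\beta^4\tau$. For two columns of the same matrix, use the triangle inequality through a uniform column of the other matrix. This gives
$$\mathbb E_J\,\frac1{2n}\sum_{i=1}^{2n}\sin^2(y_i,y_J)\le4\beta^4\tau.\tag{13}$$
We also use that $\sin^2(y,y')\le\min_\pm\|y\pm y'\|^2\le2\sin^2(y,y')$ for unit vectors.

**Part (a).** There are $O(\log n)$ tables of $nk$ numbers, and the other stored data take $O(nk+n\log n)$ numbers.

By the JL lemma, with probability at least $0.98$ the map $\Pi_0$ preserves every $\|y_i\pm y_j\|^2$ within a factor $2$. On this event, $\tau/2\le\hat\tau\le4\tau$ and $\|h_i\|^2\le8\sin^2(y_i,y_J)$. Moreover, $\hat D_{ij}$ and $\hat\lambda$ are within a factor $2$ of $D_{ij}$ and $\lambda$. By (13) and Markov's inequality, $\lambda\le C_\beta\tau$ outside a further event of probability $0.02$. Fix such $\Pi_0$ and $J$. This fixes the signs and resolutions, and the other sketches remain independent.

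If $\hat\tau>1/4$, then $\tau>1/16$. Theorem 3.1 gives $\|\widetilde M-M\|\le C\tau\Phi_k$ with probability at least $0.94$.

Suppose instead that $\hat\tau\le1/4$. Then $\tau\le1/2$, so $\tilde r\le2$. If $\lambda=0$, the output is exact. Otherwise fix a pair $i\le n<j$, and write $h=h_i-h_j$ and $D=\|h\|^2$. Its resolution satisfies
$$\frac D{4\lambda}\le L\le\max\Big\{1,\frac{8D}\lambda\Big\}.\tag{14}$$
Since $D\le2\|h_i\|^2+2\|h_j\|^2\le4n\lambda$, this resolution is among those stored.

Condition on $T=T_L$. Since $P(TR)=Th$, we can write $P(V)=Th+e$ and $P(V')=Th+e'$, where $e,e'$ are independent, identically distributed and centered. Let $\alpha$ be the smallest column norm. The adjoint of $P$ satisfies $\|P^*w\|_F^2\le2\|w\|^2/\alpha^2$. Lemma B.1(3), applied to $\mathrm{vec}(TR)$ and $\mathrm{vec}(P^*w)$, gives
$$\mathbb E[\langle e,w\rangle^2\mid T]\le\nu\|w\|^2\quad\text{for all }w,\qquad\nu=\frac{4\|TR\|_F^2}{nk\alpha^2}.$$
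In the expansion $\widetilde D_{ij}-\|Th\|^2=\langle e,Th\rangle+\langle Th,e'\rangle+\langle e,e'\rangle$, the three terms are conditionally centered and uncorrelated. Hence
$$\mathbb E(\widetilde D_{ij}-D)^2\le\frac{2D^2}{kL}+\mathbb E\big[2\nu\|Th\|^2+kL\nu^2\big].$$
We have $\|R\|_F^2\le2n\beta^2\alpha^2\lambda$. By Lemma B.1(3), $\mathbb E_2\nu\le C\beta^2\lambda/k$ and $\mathbb E_2(\|Th\|^2)\le\sqrt3D$. With (14), this yields
$$\mathbb E(\widetilde D_{ij}-D_{ij})^2\le C\beta^4\,\frac{\lambda(D_{ij}+\lambda)}k.$$
The mean of $D_{ij}$ over $i\le n<j$ is at most $4\lambda$, and every weight $p_iq_j$ is at most $\beta^4/n^2$. By (6) and (5),
$$\mathbb E\|\widehat M-M\|_F^2\le C_\beta\frac{\lambda^2}k\|A\|_F^2\|B\|_F^2\le C_\beta\tau^2\Phi_k^2.$$
Markov's inequality with failure probability $0.06$ finishes part (a).

**Part (b).** Put $y=y_J$ and $G=\widetilde A^T\widetilde B-\|\Pi y\|^2M$. Then
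$$\widehat M-M=\frac{\|\Pi'y\|^2}{\|\Pi y\|^2}\,G+(\|\Pi'y\|^2-1)M.$$
The ratio has mean $k/(k-2)\le2$. The last term has root mean square spectral norm $\sqrt{2/(nk)}\|M\|\le\Phi_k/\sqrt n$. By Markov's inequality, it suffices to show that $\mathbb E_2\|G\|\le C_\beta\sqrt\tau\,\Phi_k$.

If $\tilde r>2$, this follows from Lemma B.1(1), Lemma B.1(3) and $\tau\ge1/2$. If $\tilde r\le2$, write
$$G_{ij}=\|A_i\|\|B_j\|\,\mathrm{tr}(\Pi Q\Pi^T),\qquad Q=a_ib_j^T-\langle a_i,b_j\rangle yy^T.$$
Since $\mathrm{tr}\,Q=0$, the trace has second moment at most $2\|Q\|_F^2/k$ given $J$. Changing the signs of $a_i$ and $b_j$ does not affect $\|Q\|_F$, so assume both have nonnegative inner product with $y$. Then
$$\|Q\|_F\le\|a_ib_j^T-yy^T\|_F+|1-\langle a_i,b_j\rangle|\le2\sqrt2\,\big(\sin(a_i,y)+\sin(b_j,y)\big).$$
Summing over $i,j$ and using (13) and (5) gives $\mathbb E\|G\|_F^2\le C_\beta\tau\Phi_k^2$. ∎

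### C.5 Proof of Corollary 3.4

For the upper bound, run pooled JL with $k=\lceil C_\beta k^*\rceil$ and truncate to rank $r$. The claim follows from Theorem 3.3(a), Lemma B.4 and (5).

For the lower bound, use the construction of Theorem 3.2(b) with $\gamma=1/10$ and $k=\lfloor c_1k^*\rfloor$, where $c_1$ is a small constant depending on $\beta$. The assumption on $k^*$ ensures $k\ge\tilde r$. The resulting error is at least $c\beta^{-1}\eta\sigma_r/\sqrt{c_1}$, which exceeds $2\eta\sigma_r$ when $c_1$ is small.

It remains to check the singular values of the hard products. Put $\kappa=\sqrt{1-\delta^2}$. Since $xx^TB=Bvv^T$,
$$A'^TB'=\kappa M\big(I-(1-\kappa)vv^T\big)+(w_iz_{i,\omega_1})_{i\le n}\,v^T.$$
The $m$-th singular value of the first term lies in $[\kappa^2\sigma_m,\sigma_m]$. The second term has norm $\|w\|\le C\eta\sigma_r/\sqrt{c_1}$, which is at most $\sigma_r/4$ when $\eta\le c_\beta$. So the top $r$ singular values change by at most a factor two. The others vanish because $B'$ has rank $r$. ∎

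## Appendix D. Related work

**Sketches with known norms.** The asymptotic variance $(1-\varrho^2)^2/k$ of one sample correlation is classical. Li, Hastie and Church [9] used known norms to improve random projections by maximum likelihood, and the normalized estimator also appears in [10]. These are columnwise methods, so Theorem 3.2(a) covers them. Entrywise variances indicate the Frobenius error, but they do not determine the spectral error.

**Sample correlation matrices.** El Karoui [15] and Heiny [16] compare sample correlation and covariance matrices asymptotically, in regimes where normalization is negligible. The sharp finite-sample bounds of [4, 5, 6] concern unnormalized matrices, and we use [5] in our upper bound. We know of no earlier two-sided bound for the normalized matrix that holds for all populations.

**Lower bounds.** Clarkson and Woodruff [7] proved worst-case streaming lower bounds for products in Frobenius norm. We take from them the device of hiding signs in $A$ and selecting a row with $B$. Our additions are the embedding near an arbitrary input and the simultaneous use of all angular scales. Hadar et al. [8] proved a local bound of order $(1-|\varrho|)^2/k$ on the squared error for one correlation, even with interaction. Theorem 3.2(a) is a non-interactive matrix counterpart. Worst-case bounds for entrywise error appear in [17, 18], and for distributed covariance estimation in [19].

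**Shared tables.** Pooled JL combines known tools: CountSketch [11], hashing a whole matrix into one table as in [13], giving different items different precision as in [12], and encoding a point by its displacement from another as in [14]. What is new is their combination with exact norms and a pivot subtracted after the pass, which attains the factor $\tau$.
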